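\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cE}{{\cal E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pc}{{\rm P_c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iacc}{I_{\rm acc}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Classical-quantum list decoding with limited repetition of codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi proved that list decoding over a classical-quantum channel $W$ has capacity $C(W)$, with a strong converse, for every list size. His code fills each list with copies of one codeword. We study how much of this repetition is needed when the input alphabet and the output dimension are finite. Let the list size be $e^{n\ell}$ times the permitted multiplicity of a codeword. We show that $C(W)$ remains achievable for $\ell$ up to a single-letter threshold $\Lambda(W)$. Under a support condition, which all classical, pure-state and full-rank channels satisfy, the threshold is exact: beyond it, an exponential strong converse holds at a rate strictly below $C(W)$. If no two outputs commute, the condition holds and $\Lambda(W)=0$. We also find the list exponent needed by i.i.d.\ random codes, without the support condition. As the code rate crosses the Holevo information, this exponent jumps by the difference between the Holevo information and the accessible information.
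\end{abstract}

\section{Introduction}
A list decoder, in the sense of Elias \cite{Elias} and Wozencraft \cite{Wo}, names $L$ of the $N$ possible messages, and it succeeds when the transmitted one is among them. For $n$ channel uses, the natural rate is $\frac1n\log(N/L)$. After the classical work of Nishimura \cite{Nish} and Ahlswede \cite{Ah}, Hayashi \cite{Hay} proved that the optimal rate of a classical-quantum channel $W$ is its ordinary capacity $C(W)$ for any sequence of list sizes, and that the strong converse holds.

Much more is now known. Mosonyi \& Ogawa \cite{MO} found the strong converse exponent of classical-quantum channels. Cheng \& Tomamichel \cite{CT} and Beigi \& Tomamichel \cite{BT} proved the exponential strong converse for all finite-dimensional quantum channels. These results pass to lists by an elementary reduction (Remark \ref{r1}). Tan \& Moulin \cite{TM} treated second-order list decoding of classical channels, and Dalai, Girardi \& Lami \cite{DGL} treated zero-error list decoding of pure states.

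The direct part of \cite{Hay}, however, gives the same codeword to $L$ messages, so that its decoder is an ordinary one. Hayashi later argued that this construction must be excluded if lists are to have any merit. He introduced secure list decoding for this purpose and analyzed it for classical channels \cite{Sec,Sec2}. There, a random code attains $C(W)$ with exponentially many distinct codewords in a list. To our knowledge, it has been open whether a quantum channel admits any code with this property.

In this paper, we refine both parts of Hayashi's theorem by allowing each codeword to be used at most $m$ times, where $L/m\approx e^{n\ell}$. The input alphabet and the output dimension are finite throughout, and for such channels his theorem is the case $\ell=0$. We prove that $C(W)$ is achievable for $\ell\le\Lambda(W)$, a threshold determined by the commutation relations among the outputs. For $\ell>\Lambda(W)$, we prove a strong converse at a rate strictly smaller than $C(W)$. This converse needs a support condition, which covers all classical, pure-state and full-rank channels, and all channels with $\Lambda(W)=0$. In particular, when no two outputs commute, attaining $C(W)$ forces the multiplicity to have the same exponent as the list size.

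We add two quantitative results. For i.i.d.\ random codes we determine the required list exponent. Above the Holevo information, no collective decoder improves on the exponent obtained by measuring each letter separately. For distinct pure outputs, with a nonorthogonal pair among the letters used at capacity, we show that the best codes lose a rate of exact order $\ell/\log(1/\ell)$ as $\ell\to0$.

The behavior of random codes is a form of information locking \cite{lock}. An abrupt passage from decodable to locked information was found for generic unitary encodings by Dupuis, Florjanczyk, Hayden \& Leung \cite{DFHL}, and Lupo \& Lloyd \cite{LL} locked information with specially designed random codewords. Our result locates the transition, and gives the list exponent beyond it, for an arbitrary finite ensemble.

\section{Main results}
Let $\cX$ be a finite set, and let $W_a$ ($a\in\cX$) be density matrices on a space $\cH$ of dimension $d$. We call the output system $B$. Logarithms are natural, and $H$ denotes both the Shannon and the von Neumann entropy. With $W_p\defeq\sum_ap(a)W_a$ and $I(p,W)\defeq\sum_ap(a)D(W_a\|W_p)$, the capacity is \cite{HoCh,SW,OPW}
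\begin{align}
C(W)=\max_pI(p,W)=\min_\sigma\max_aD(W_a\|\sigma).\label{cap}
\end{align}
We assume $C(W)>0$, and call a maximizing $p$ \emph{optimal}. We write $W_{x^n}\defeq W_{x_1}\otimes\cdots\otimes W_{x_n}$.

An $L$-list code $\Phi=(N,\varphi,M)$ of length $n$ consists of a map $\varphi:\{1,\ldots,N\}\to\cX^n$ and a POVM $M=\{M_S\}$ indexed by the sets $S$ of at most $L$ messages. Its probability of correct decoding is
\begin{align*}
\Pc[\Phi]\defeq\frac1N\sum_{j=1}^N\sum_{S\ni j}\Tr W_{\varphi(j)}M_S ,
\end{align*}
and its \emph{multiplicity} is $\max_{x^n}|\varphi^{-1}(x^n)|$. Given list sizes $L_n$ and bounds $m_n\in\{1,2,\ldots,\infty\}$, we define
\begin{align*}
C(W,\{L_n\},\{m_n\})&\defeq\sup\Big\{\varliminf\frac1n\log\frac{N_n}{L_n}\ \Big|\ \lim\Pc[\Phi_n]=1\Big\},\\
C^\dagger(W,\{L_n\},\{m_n\})&\defeq\sup\Big\{\varliminf\frac1n\log\frac{N_n}{L_n}\ \Big|\ \varlimsup\Pc[\Phi_n]>0\Big\},
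\end{align*}
where $\Phi_n$ ranges over $L_n$-list codes of multiplicity at most $m_n$. We assume that the limit
\begin{align*}
\ell\defeq\lim\frac1n\log\max\{1,L_n/m_n\}
\end{align*}
exists. Unrestricted codes have $m_n=\infty$ and $\ell=0$, whatever $L_n$ is. Codes with distinct codewords have $m_n=1$, and then $\ell$ is the list exponent.

A subset of $\cX$ is \emph{commutative} if its output states commute pairwise. The threshold is
\begin{align}
\Lambda(W)\defeq\max H(X|UB).\label{Lam}
\end{align}
The maximum is over pairs $(X,U)$ in which $X$ has an optimal distribution and $U$ is a random commutative set containing $X$. Given $(X,U)$, the state of $B$ is $W_X$. The use of a random set here is modeled on conditional graph entropy \cite{OR}.

Let $\cX_0$ be the set of letters that have positive probability under some optimal distribution. We call distinct letters $a,b$ \emph{adjacent} if both lie in $\cX_0$ and $W_aW_b=W_bW_a\ne0$. This defines a graph on $\cX$. Our support condition is the following.
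\begin{itemize}
\item[($*$)] For each connected component of this graph, either the component is commutative, or the supports of its states contain a common nonzero vector.
\end{itemize}
Classical and full-rank channels clearly satisfy ($*$). Pure-state channels do so because adjacent pure states are equal.

Moreover, $\Lambda(W)=0$ exactly when the graph has no edge, and then ($*$) holds. Indeed, without edges, the states that can occur with a given $U$ are orthogonal. Conversely, suppose that $a,b$ are adjacent. By convexity, some optimal distribution uses both. Taking $U=\{a,b\}$ when $X\in\{a,b\}$ and $U=\{X\}$ otherwise gives $H(X|UB)>0$.

\begin{thm}\label{t1}
(i) For every $W$, if $\ell\le\Lambda(W)$, then
\begin{align*}
C(W,\{L_n\},\{m_n\})=C^\dagger(W,\{L_n\},\{m_n\})=C(W).
\end{align*}
(ii) If $W$ satisfies ($*$) and $\ell>\Lambda(W)$, then there is $g>0$ with the following property. For all large $n$, every $L_n$-list code of multiplicity at most $m_n$ with $N_n/L_n\ge e^{n(C(W)-g)}$ has $\Pc\le e^{-ng}$. Consequently,
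\begin{align*}
C^\dagger(W,\{L_n\},\{m_n\})\le C(W)-g .
\end{align*}
\end{thm}

For a classical channel we may take $U=\cX$. Then $\Lambda(W)=\max H(p)-C(W)$, with the maximum over optimal $p$, which is the corner point already present in \cite{Sec}. At the other extreme, if no two outputs commute, part (ii) applies to every $\ell>0$.

Next, fix a distribution $p$ and draw $N_n$ codewords independently from $p^n$. Let $\bar P_n$ be the expectation of the largest $\Pc$ over all $L_n$-list decoders, which may depend on the codebook. Let $\Iacc(p,W)$ be the accessible information, that is, the maximum of $I(X;Y)$ for $X\sim p$ over outcomes $Y$ of a POVM on one copy of $B$. Put ${\sf V}\defeq\sum_ap(a)\Tr W_a(\log W_a-\log W_p)^2-I(p,W)^2$, and let $\Psi$ be the standard normal distribution function.

\begin{thm}\label{t2}
Let $W$ and $p$ be arbitrary, and let $\frac1n\log N_n\to r$ and $\frac1n\log L_n\to\lambda$, with finite limits.

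(i) If $r<I(p,W)$ or $r-\lambda<\Iacc(p,W)$, then $\bar P_n\to1$.

(ii) If $r>I(p,W)$ and $r-\lambda>\Iacc(p,W)$, then $\bar P_n\to0$ exponentially.

(iii) If ${\sf V}>0$, $\log N_n=nI(p,W)+\zeta\sqrt n+o(\sqrt n)$ and $\lambda<I(p,W)-\Iacc(p,W)$, then $\bar P_n\to\Psi(-\zeta/\sqrt{\sf V})$.
\end{thm}

Part (i) is standard, and the new content is the converse in (ii) and (iii). The critical list exponent is $0$ for $r<I(p,W)$ and $r-\Iacc(p,W)$ for $r>I(p,W)$. The jump is positive unless the states used by $p$ commute \cite{Ho73}. By (iii), lists whose exponent is below this jump give the same limiting success probability as lists of size one.

\begin{thm}\label{t3}
Suppose that the $W_a$ are distinct pure states, and that two letters of $\cX_0$ have nonorthogonal outputs. There are $\kappa_1,\kappa_2,\ell_0>0$, depending only on $W$, such that for $0<\ell<\ell_0$,
\begin{align*}
C(W)-\frac{\kappa_1\ell}{\log(1/\ell)}\le C(W,\{L_n\},\{m_n\})\le C^\dagger(W,\{L_n\},\{m_n\})\le C(W)-\frac{\kappa_2\ell}{\log(1/\ell)}.
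\end{align*}
\end{thm}

The direct parts come from superposition coding.

\begin{lem}\label{l1}
Let $(U,X)$ be finite random variables. Let $Y$ be the outcome of a POVM $M^U$, which may depend on $U$, applied to $W_X$. If $\ell\le H(X|UY)$, then
$C(W,\{L_n\},\{m_n\})\ge I(U;B)+I(X;Y|U)$.
\end{lem}

\noindent\emph{Proof:}
Put $m'=\min\{m_n,L_n\}$ and $L'=\lfloor L_n/m'\rfloor$, so that $\frac1n\log L'\to\ell$. It suffices to construct an $L'$-list code with distinct codewords and to repeat each codeword $m'$ times. For $\eta>0$, let
\begin{align*}
N_1=\lceil e^{n(I(U;B)-2\eta)}\rceil,\qquad N_2=\lceil L'e^{n(I(X;Y|U)-3\eta)}\rceil .
\end{align*}
Draw $N_1$ centers $U^n(i)$ with i.i.d.\ letters. Around each center draw $N_2$ independent words $X^n(i,j)$ through $P_{X|U}$.

By the random coding theorem \cite{HoCh,SW} for the channel $u\mapsto\sum_aP_{X|U}(a|u)W_a$, a POVM depending only on the centers finds $i$ with expected error $o(1)$. By the gentle measurement lemma \cite{Win}, it changes the state by $o(1)$ in expected trace norm. The decoder then applies $M^{U_k(i)}$ to the $k$-th system, and lists the pairs $(i,j)$ with
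\begin{align*}
\sum_k\log\frac{P_{Y|XU}(Y_k|X_k(i,j),U_k(i))}{P_{Y|U}(Y_k|U_k(i))}\ge n(I(X;Y|U)-\eta),
\end{align*}
keeping at most $L'$ of them. On the undisturbed state, the true pair passes with probability $1-o(1)$. The expected number of wrong pairs that pass is at most $(N_2-1)e^{-n(I(X;Y|U)-\eta)}\le L'e^{-2n\eta}$. By Markov's inequality, the expected error is $o(1)$.

For large $n$, we have $N_2-1\le e^{n(H(X|U)-2\eta)}$ and $N_1-1\le e^{n(I(U;X)-2\eta)}$. Hence a typical codeword coincides with another one with probability at most
\begin{align*}
(N_2-1)e^{-n(H(X|U)-\eta)}+(N_1-1)N_2e^{-n(H(X)-\eta)}\le3e^{-n\eta}.
\end{align*}
Thus some codebook has both error $o(1)$ and a fraction $o(1)$ of repeated words. We delete these words and let $\eta\to0$. \done

Take $(X,U)$ attaining (\ref{Lam}), and measure in a common eigenbasis of the states in $U$. Then $H(X|UY)=\Lambda(W)$ and $I(U;B)+I(X;Y|U)=I(X;B)=C(W)$. This proves the direct part of Theorem \ref{t1}. In Theorem \ref{t2}(i), the first case is the random coding theorem. The second follows from the threshold decoder above with constant $U$, since on average only $o(L_n)$ wrong messages pass when $\eta$ is small.

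\begin{rem}\label{r1}
Without a bound on the multiplicity, lists reduce to ordinary decoding by the familiar random subcode argument (compare \cite{BF}). Keep $\lceil N/L\rceil$ random messages, and output a random kept member of the list. On average at most one wrong kept message is in the list, so Jensen's inequality gives a success probability of at least $\Pc/2$. Hence the converses of \cite{MO,CT,BT} hold for lists. This reduction cannot give a bound below $C(W)$, and Theorem \ref{t1}(ii) needs a different argument.
\end{rem}

\section{Proof of Strong Converse Part}
We use two lemmas, which are proved in the subsections below. The first one runs a nearly optimal decoder backwards: it prepares an approximate channel output from classical data.

\begin{lem}\label{l2}
Consider $L$-list codes with $N\ge L$ and $\Pc\ge e^{-o(n)}$, along a sequence of lengths $n\to\infty$. Then $\log(N/L)\le nC(W)+o(n)$.

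Suppose also that $\log(N/L)\ge nC(W)-o(n)$. Then there are a type $p=p_n$ and a state
\begin{align*}
\omega^{J\tilde YB^n}=\sum_{j,\tilde y}Q(j,\tilde y)\proj{j,\tilde y}\otimes\omega_{\tilde y}^{B^n},
\end{align*}
where $J$ is a message and $X^n\defeq\varphi(J)$ has type $p$, such that, with $h\defeq\sum_ap(a)H(W_a)$,
\begin{gather}
H(J|\tilde Y)\ge\log L-o(n),\label{a1}\\
H(B^n|J)\ge nh-o(n),\qquad H(B^n)\ge\log(N/L)+nh-o(n),\label{a2}\\
\Big\|\frac1n\sum_{k=1}^n\omega^{X_kB_k}-\sum_ap(a)\proj a\otimes W_a\Big\|_1\to0.\label{a3}
\end{gather}
\end{lem}

The second one limits the uncertainty that such classical data can leave about a letter.

\begin{lem}\label{l3}
Let $W$ satisfy ($*$). Consider a sequence of states
\begin{align*}
\omega^{XVAB}=\sum_{a,v}q(a,v)\proj{a,v}\otimes\tau_v^{AB},
\end{align*}
where $V$ and $A$ have arbitrary finite sizes. Put $\omega_a\defeq\sum_vq(a,v)\tau_v$ and $\rho_a\defeq\Tr_B\omega_a$. Suppose that the distribution of $X$ converges to an optimal one, and that
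\begin{align}
I(X;V|AB)\to0,\qquad\sum_a\|\omega_a-\rho_a\otimes W_a\|_1\to0.\label{b1}
\end{align}
Then $\varlimsup H(X|V)\le\Lambda(W)$.
\end{lem}

The first assertion of Lemma \ref{l2} recovers the bound $C^\dagger\le C(W)$ of \cite{Hay}, and completes Theorem \ref{t1}(i).

Suppose that (ii) fails for every $g>0$. Along a subsequence of lengths, there are then codes of multiplicity at most $m_n$ that satisfy all hypotheses of Lemma \ref{l2}. We work with the resulting state $\omega$. Let $K$ be independent and uniform on $\{1,\ldots,n\}$, and put
\begin{align*}
X=X_K,\qquad B=B_K,\qquad A=(K,X^{K-1},B_{K+1}^n),\qquad V=(K,X^{K-1},\tilde Y).
\end{align*}
Given $V$, the state of $AB$ does not depend on $X$, so the state has the form required in Lemma \ref{l3}. We check the remaining hypotheses.

The distribution of $X$ is $p$. By (\ref{a3}), $H(B|X)=h+o(1)$ and $H(B)=H(W_p)+o(1)$. Since $nH(B)\ge H(B^n)$, (\ref{a2}) gives $I(p,W)\ge C(W)-o(1)$. On a further subsequence, $p$ therefore converges to an optimal distribution.

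By strong subadditivity and (\ref{a2}),
\begin{align*}
nH(B|XA)\ge\sum_kH(B_k|X^nB_{k+1}^n)=H(B^n|X^n)\ge H(B^n|J)\ge nh-o(n).
\end{align*}
Thus $I(A;B|X)\to0$. Pinsker's inequality and (\ref{a3}) now give the second condition in (\ref{b1}).

For the first condition we telescope, as in Csisz\'ar's sum identity:
\begin{align*}
n[H(X|AB)-H(B|XA)]=\sum_k\big[H(X^kB_{k+1}^n)-H(X^{k-1}B_k^n)\big]=H(X^n)-H(B^n).
\end{align*}
Also, $nH(X|VAB)=nH(X|V)=H(X^n|\tilde Y)$. Therefore
\begin{align*}
nI(X;V|AB)=I(X^n;\tilde Y)-H(B^n)+nH(B|XA)\le I(J;\tilde Y)-H(B^n)+nH(B|X)\le o(n).
\end{align*}
The last step uses (\ref{a2}) and the bound $I(J;\tilde Y)\le\log(N/L)+o(n)$, which follows from (\ref{a1}).

Lemma \ref{l3} yields $\varlimsup H(X|V)\le\Lambda(W)$. On the other hand, $H(J|X^n)\le\log m_n$, and so
\begin{align*}
\varliminf H(X|V)=\varliminf\frac1nH(X^n|\tilde Y)\ge\varliminf\frac1n\big(H(J|\tilde Y)-\log m_n\big)\ge\ell .
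\end{align*}
This contradicts $\ell>\Lambda(W)$. \done

\subsection{Proof of Lemma \ref{l2}: Reversing the Decoder}\label{s3a}
Let $\sigma$ attain the minimum in (\ref{cap}). Its support contains those of all $W_a$, and we replace $\cH$ by it. Pad the lists to size exactly $L$, and refine the decoder into rank-one elements $\proj{v_y}$ with lists $S_y$. Fix an informationally complete POVM $\{E_z\}$ on $\cH$, and write $E_{z^n}=\bigotimes_kE_{z_k}$.

Put $\delta=\Pc\cdot(n+1)^{-|\cX|}$. For some type $p$, the messages with codewords of type $p$ contribute at least $\delta$ to $\Pc$. Let $\eta=(\frac1n\log\frac1\delta)^{1/4}$, which tends to $0$. We call $(x^n,z^n)$ \emph{typical} if $x^n$ has type $p$ and each entry of their joint type is within $\eta$ of $p(a)\Tr W_aE_z$. For $x^n$ of type $p$, define
\begin{align*}
\Pi=\{\sigma^{\otimes n}\ge e^{-n(h+C(W)+\eta)}\},\qquad
\Pi_{x^n}=\{W_{x^n}\le e^{-n(h-\eta)}\},\qquad
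O_{x^n}=\sum_{z^n:\,(x^n,z^n)\text{ typical}}E_{z^n},
\end{align*}
where braces denote spectral projections. Note that $\Tr\Pi\le e^{n(h+C(W)+\eta)}$.

Each of these three operators lies between $0$ and $I$, and tests sums of independent bounded variables. The mean of $-\log\sigma^{\otimes n}$ under $W_{x^n}$ is at most $n(h+C(W))$ by (\ref{cap}). By Hoeffding's inequality, each operator accepts $W_{x^n}$ with probability at least $1-\theta$, where $\theta=\kappa e^{-n\eta^2/\kappa}$ for a constant $\kappa$. Our choice of $\eta$ gives $\theta=o(\delta)$. Inserting the operators one at a time, we get
\begin{align*}
\big\|\sqrt{W_{x^n}}-\Pi O_{x^n}\Pi_{x^n}\sqrt{W_{x^n}}\big\|_2\le3\sqrt\theta .
\end{align*}
Furthermore, $O_{x^n}\Pi_{x^n}W_{x^n}\Pi_{x^n}O_{x^n}\le e^{-n(h-\eta)}O_{x^n}$. With $u_y\defeq\Pi v_y$ and $x^n=\varphi(j)$, it follows that
\begin{align*}
\sum_{y:\,j\in S_y}\langle v_y|W_{x^n}|v_y\rangle\le2e^{-n(h-\eta)}\sum_{y:\,j\in S_y}\langle u_y|O_{x^n}|u_y\rangle+18\theta .
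\end{align*}
Summing over the messages of type $p$, we obtain for large $n$
\begin{align}
\Xi\defeq\sum_{j:\,\varphi(j)\text{ of type }p}\ \sum_{y:\,j\in S_y}\langle u_y|O_{\varphi(j)}|u_y\rangle\ge\frac{N\delta}4e^{n(h-\eta)}=Ne^{nh-o(n)}.\label{Xi}
\end{align}

Since $\sum_y\proj{u_y}=\Pi$, the formula
\begin{align*}
Q_0(j,y,z^n)\defeq\frac{1[j\in S_y]\,\langle u_y|E_{z^n}|u_y\rangle}{L\Tr\Pi}
\end{align*}
defines a probability distribution. Under $Q_0$, the pair $(\varphi(J),Z^n)$ is typical with probability
\begin{align*}
\gamma=\frac{\Xi}{L\Tr\Pi}\ge\frac NLe^{-nC(W)-o(n)} .
\end{align*}
As $\gamma\le1$, the first assertion follows.

Under the additional hypothesis, $\log(1/\gamma)\le n\epsilon^2$ for some positive $\epsilon=\epsilon_n\to0$. Let $Q$ be $Q_0$ conditioned on typicality, so that $D(Q\|Q_0)\le n\epsilon^2$. We now condition on a few coordinates. This adapts the wringing method of Dueck \cite{Du} and Ahlswede \cite{Ah2}; measuring a few systems in order to control the others is also the method of Brand\~ao \& Harrow \cite{BH}.

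For $T\subset\{1,\ldots,n\}$, let $\Delta(T)\in[0,n\epsilon^2]$ be the relative entropy between the marginals of $Q$ and $Q_0$ on $(J,Y,Z_T)$. Starting from the empty set, add coordinates to $T$ one at a time, as long as some coordinate increases $\Delta$ by more than $\epsilon$. The process stops with $|T|\le n\epsilon$. Put $\tilde Y=(Y,Z_T)$. By the chain rule,
\begin{align}
\E_QD\big(Q_{Z_k|J\tilde Y}\|Q_{0,Z_k|J\tilde Y}\big)\le\epsilon\qquad(k\notin T).\label{wr}
\end{align}
For $\tilde y=(y,z_T)$ of positive probability, define
\begin{align*}
\omega_{\tilde y}\defeq(I/d)^{\otimes T}\otimes\frac{\Tr_T\big(E_{z_T}\proj{u_y}\big)}{\langle u_y|E_{z_T}|u_y\rangle}.
\end{align*}
Together with $Q(j,\tilde y)$, this specifies $\omega$.

Under $Q_0$, given $\tilde Y$, the message $J$ is uniform on $S_Y$. Hence $\log L-H(J|\tilde Y)\le\Delta(T)=o(n)$, which is (\ref{a1}).

Let $\cE_T$ be the unital channel that replaces the systems in $T$ by maximally mixed states. Since $Q\le Q_0/\gamma$,
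\begin{align*}
\sum_{z_T}Q(j,y,z_T)\,\omega_{(y,z_T)}\le\Xi^{-1}1[j\in S_y]\,\cE_T(\proj{u_y}).
\end{align*}
Summation over $y$ gives $\omega^{JB^n}\le\Xi^{-1}I$. Summation over $j$ and $y$ gives $\omega^{B^n}\le L\Xi^{-1}I$. Thus $H(JB^n)\ge\log\Xi$ and $H(B^n)\ge\log(\Xi/L)$. With (\ref{Xi}) and $H(J)\le\log N$, these imply (\ref{a2}).

Finally, for $k\notin T$, $Q_{0,Z_k|J\tilde Y}$ is the distribution obtained by measuring $\{E_z\}$ on the $k$-th system of $\omega_{\tilde Y}$. Apply this measurement to $\frac1n\sum_k\omega^{X_kB_k}$. By (\ref{wr}) and Pinsker's inequality, the result is within $\sqrt{2\epsilon}+2\epsilon$ in $\ell_1$ distance of $\frac1n\sum_kQ_{X_kZ_k}$. The latter is the expected joint type under $Q$, so its entries are within $\eta$ of $p(a)\Tr W_aE_z$. The measurement is a fixed injective linear map, and (\ref{a3}) follows. \done

\subsection{Proof of Lemma \ref{l3}: Extracting a Commutative Set}
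For positive semidefinite operators, put $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$ and $G(\rho,\rho')=\Tr\sqrt\rho\sqrt{\rho'}$. Both are multiplicative under tensor products, and neither decreases under channels. On operators of trace at most one, both are uniformly continuous in trace norm, independently of the dimension. This follows from the Powers--St{\o}rmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$. We have $0\le G\le F$. Equality $G=F$ forces $\sqrt\rho\sqrt{\rho'}\ge0$, and so it holds only for commuting operators. Our use of fidelity to detect commutation is in the spirit of the no-broadcasting theorem \cite{Bar}.

Fawzi \& Renner \cite{FR} proved that, for any state $\omega^{XVE}$, some channel ${\cal R}$ from $E$ to $VE$ satisfies $-2\log F(\omega^{XVE},{\cal R}(\omega^{XE}))\le I(X;V|E)$. We apply this with $E=AB$ and read the recovered $V$. This gives a POVM $\{M_v\}$ on $AB$ with
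\begin{align}
\sum_{a,v}|q(a,v)-\Tr\omega_aM_v|\to0.\label{rec}
\end{align}
Put $\beta_{ab}=\sum_v\sqrt{q(a,v)q(b,v)}$. Monotonicity under the preparation $v\mapsto\tau_v$ and under this POVM gives
\begin{align*}
\beta_{ab}\le G(\omega_a,\omega_b)\le F(\omega_a,\omega_b)\le\beta_{ab}+o(1).
\end{align*}
By (\ref{b1}), we may replace $\omega_a$ by $\rho_a\otimes W_a$ at a cost $o(1)$. Therefore
\begin{gather*}
\beta_{ab}\le F(\rho_a,\rho_b)F(W_a,W_b)+o(1),\\
F(\rho_a,\rho_b)\big[F(W_a,W_b)-G(W_a,W_b)\big]\le F(\rho_a,\rho_b)F(W_a,W_b)-G(\rho_a,\rho_b)G(W_a,W_b)\to0 .
\end{gather*}
If $W_a$ and $W_b$ do not commute, the bracket is a positive constant, and hence $\beta_{ab}\to0$. If they are orthogonal, the first line gives the same conclusion. It also holds if $a$ or $b$ is outside $\cX_0$, since the probability of that letter tends to $0$. Thus $\beta_{ab}\to0$ for all distinct nonadjacent $a,b$.

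Choose positive $t\to0$ with $\beta_{ab}/t\to0$ for all these pairs. Let $u(v)=\{a:q(a|v)\ge t\}$ if the letters of this set are pairwise adjacent, and let $u(v)=\emptyset$ otherwise. The probability that both $q(a|V)$ and $q(b|V)$ are at least $t$ does not exceed $\beta_{ab}/t$. Hence
\begin{align}
\Pr\{X\notin u(V)\}\le|\cX|t+o(1)\to0.\label{cl}
\end{align}
Let $\Gamma$ be the connected component of $X$. By (\ref{cl}) and Fano's inequality, $H(\Gamma|V)\to0$.

We now produce a commutative set $U$ from $\Gamma$ and $A$, without touching $B$, in the state $\hat\omega\defeq\sum_a\proj a\otimes\rho_a\otimes W_a$. If $\Gamma$ is commutative, put $U=\Gamma$. Otherwise, ($*$) provides a pure state $\xi_\Gamma$ and a constant $\kappa$ such that $\xi_\Gamma\le\kappa W_a$ for all $a\in\Gamma$. In this case, apply $\{M_v\}$ to $A$ together with a fresh system in the state $\xi_\Gamma$, and put $U=u(v)$. Then
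\begin{align*}
\Pr\{X\notin U\}\le\kappa\sum_a\sum_{v:\,a\notin u(v)}\Tr(\rho_a\otimes W_a)M_v\to0
\end{align*}
by (\ref{b1}), (\ref{rec}) and (\ref{cl}).

The conditional entropy of $X$ has a modulus of continuity that depends only on $|\cX|$ \cite{AF}. Using this fact and data processing, we find
\begin{align*}
H(X|UB)\ge H(X|\Gamma AB)_{\hat\omega}\ge H(X|\Gamma AB)_\omega-o(1)\ge H(X|\Gamma V)-o(1)=H(X|V)-o(1).
\end{align*}
Given $(X,U)$, the state of $B$ is exactly $W_X$. The pair $(X,U)$ takes values in a fixed finite set, and every limit point of its distribution is admissible in (\ref{Lam}). Therefore $\varlimsup H(X|V)\le\Lambda(W)$. \done

\section{Proof of Theorem \ref{t2}: Random Codes}
Discard the letters with $p(a)=0$, and restrict $\cH$ to the support of $W_p$. Write $\sigma_n\defeq W_p^{\otimes n}=\sum_{i=1}^\nu s_iP_i$ for the spectral decomposition, where $\nu\le(n+1)^d$. For $\alpha>1$, let $\|\cdot\|_\alpha$ be the $L^\alpha$ norm of a random variable, and define
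\begin{align*}
A_\alpha\defeq\sup_{\{M_y\}}\sum_y\|\Tr M_yW_X\|_\alpha\qquad(X\sim p),
\end{align*}
with the supremum over POVMs on one copy of $\cH$.

Let $W_a=\sum_kw_{a,k}\proj{e_{a,k}}$ and $W_p=\sum_l\mu_l\proj{f_l}$ be eigendecompositions. Following Nussbaum \& Szko{\l}a \cite{NS}, let $\xi_1,\xi_2,\ldots$ be i.i.d., each taking the value $\log(w_{a,k}/\mu_l)$ with probability $p(a)w_{a,k}|\langle e_{a,k}|f_l\rangle|^2$. Their mean is $I(p,W)$ and their variance is ${\sf V}$.

We prove below that
\begin{align}
\varlimsup_{\alpha\downarrow1}\frac{\log A_\alpha}{1-1/\alpha}\le\Iacc(p,W),\label{c1}
\end{align}
and that, for all $t,\beta>0$,
\begin{align}
\sqrt{\bar P_n}\le\Big(\Pr\Big\{\sum_{k=1}^n\xi_k>\log t\Big\}\Big)^{1/2}+\sqrt{\nu\delta_n},\label{c2}
\end{align}
where
\begin{align*}
\delta_n\defeq\frac{\beta L_n}{N_n}+\frac{A_\alpha^n}{\beta^{1-1/\alpha}}+2\sqrt{\frac{2tn\log d}{N_n}}+\frac{tn\log d}{N_n}.
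\end{align*}

In both (ii) and (iii), we have $r-\lambda>\Iacc(p,W)$. Fix $\frac1n\log\beta$ strictly between these two numbers, and take $\alpha$ close to $1$. By (\ref{c1}), the first two terms of $\delta_n$ decay exponentially.

For (ii), choose $\log t=n(r+I(p,W))/2$. The other two terms decay exponentially, and so does the probability in (\ref{c2}) by Hoeffding's inequality.

For (iii), choose $\log t=\log N_n-n^{1/4}$. Then $\nu\delta_n\to0$, and the central limit theorem gives $\varlimsup\bar P_n\le\Psi(-\zeta/\sqrt{\sf V})$. The opposite bound is known for lists of size one. Indeed, for each $\epsilon\in(0,1)$, there is a test of the $n$-fold joint input-output state against the product of its marginals with errors at most $\epsilon$ and $\epsilon'=\exp(-nI(p,W)-\sqrt{n{\sf V}}\Psi^{-1}(\epsilon)+o(\sqrt n))$ \cite{Li,TH}. By \cite{HN}, the expected decoding error is at most $(1+c)\epsilon+(2+c+1/c)N_n\epsilon'$ for any $c>0$. The last term vanishes when $\epsilon>\Psi(\zeta/\sqrt{\sf V})$, and we let $c\to0$. \done

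\subsection{Proof of (\ref{c1}) and a Product Bound}
For a POVM element $M_y\ne0$, the variable $\chi=\Tr M_yW_X/\Tr M_yW_p$ has mean one and is bounded by $1/\min_ap(a)$. Taylor's formula gives
\begin{align*}
\|\chi\|_\alpha\le\E\chi^\alpha\le1+(\alpha-1)\E\chi\log\chi+O((\alpha-1)^2),
\end{align*}
uniformly in $M_y$. Averaging with weights $\Tr M_yW_p$, we get $A_\alpha\le1+(\alpha-1)\Iacc(p,W)+O((\alpha-1)^2)$. This proves (\ref{c1}).

We also need a R\'enyi form of the known additivity of accessible information \cite{DLT}: every POVM on $\cH^{\otimes n}$ satisfies
\begin{align}
\sum_y\|\Tr M_yW_{X^n}\|_\alpha\le A_\alpha^n\qquad(X^n\sim p^n).\label{c3}
\end{align}
For $M\ge0$ on $\cH$, let $f(M)$ be the supremum of $\sum_y\|\Tr M_yW_X\|_\alpha$ over decompositions $M=\sum_yM_y$ with $M_y\ge0$. The function $f$ is finite, nonnegative, concave and positively homogeneous. Hence a supergradient $\Theta$ at $I$ satisfies $\Tr\Theta=A_\alpha$ and $f(M)\le\Tr M\Theta$ for all $M\ge0$. In particular, $\Theta\ge0$ and $\|\Tr MW_X\|_\alpha\le\Tr M\Theta$. Applying the last inequality to one tensor factor at a time gives $\|\Tr M_yW_{X^n}\|_\alpha\le\Tr M_y\Theta^{\otimes n}$. Summation over $y$ gives (\ref{c3}).

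\subsection{Proof of (\ref{c2})}
In this subsection, $x$ is a word of length $n$. The codewords are $X_1,\ldots,X_N$, and $X\sim p^n$ is independent of them. Define
\begin{align*}
R_x\defeq\sum_iP_i\{W_x\le ts_i\}\sqrt{W_x},\qquad T_x\defeq R_xR_x^\dagger .
\end{align*}
Since the $P_i$ are orthogonal,
\begin{align}
\E\|\sqrt{W_X}-R_X\|_2^2=\E\sum_i\Tr P_iW_X\{W_X>ts_i\}=\Pr\Big\{\sum_k\xi_k>\log t\Big\}.\label{c4}
\end{align}
The Cauchy--Schwarz inequality gives $T_x\le\nu\sum_iP_iW_x\{W_x\le ts_i\}P_i$. With the pinching $\cP(M)=\sum_iP_iMP_i$, we thus have
\begin{align}
T_x\le\nu\cP(W_x),\qquad T_x\le\nu t\sigma_n.\label{c5}
\end{align}
Hence $\tilde T_x\defeq\sigma_n^{-1/2}T_x\sigma_n^{-1/2}$ satisfies $0\le\tilde T_x\le\nu tI$ and $\E\tilde T_X\le\nu I$.

Fix a codebook and a decoder, refined into nonzero rank-one elements $\proj{v_y}$ with lists $S_y$. By the triangle inequality,
\begin{align}
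\sqrt{\Pc}\le\Big(\frac1N\sum_j\|\sqrt{W_{X_j}}-R_{X_j}\|_2^2\Big)^{1/2}+\Big(\frac1N\sum_y\sum_{j\in S_y}\langle v_y|T_{X_j}|v_y\rangle\Big)^{1/2}.\label{c6}
\end{align}
Put $q_y=\langle v_y|\sigma_n|v_y\rangle$ and $w_y=\sigma_n^{1/2}v_y/\sqrt{q_y}$, so that $\sum_yq_y=1$ and $\|w_y\|=1$. For unit vectors $w$, define
\begin{align*}
f_w(x)\defeq\big(\langle w|\tilde T_x|w\rangle-\nu\beta\big)_+,\qquad
\Delta\defeq\sup_w\Big[\frac1N\sum_jf_w(X_j)-\E_Xf_w(X)\Big].
\end{align*}
Then
\begin{align}
\frac1N\sum_y\sum_{j\in S_y}\langle v_y|T_{X_j}|v_y\rangle\le\frac{\nu\beta L}N+\sum_yq_y\E_Xf_{w_y}(X)+\Delta.\label{c7}
\end{align}

To bound the middle term, put $g_y=\Tr\cP(\proj{v_y})W_X$, which has mean $q_y$. By (\ref{c5}) and the inequalities of H\"older and Markov,
\begin{align*}
q_y\E_Xf_{w_y}(X)\le\nu\E_X\big(g_y1[g_y>\beta q_y]\big)\le\nu\beta^{-(1-1/\alpha)}\|g_y\|_\alpha .
\end{align*}
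The operators $\cP(\proj{v_y})$ form a POVM. By (\ref{c3}), the middle term is at most $\nu\beta^{-(1-1/\alpha)}A_\alpha^n$ for every decoder.

The variable $\Delta$ does not depend on the decoder. We bound it by a Rademacher average, as is done in quantum learning theory \cite{CHY}. Let $\varepsilon_j$ be independent uniform signs. Symmetrization and the contraction principle for the $1$-Lipschitz function $s\mapsto(s-\nu\beta)_+$ \cite[Ch.~11]{BLM} give
\begin{align*}
\E\Delta\le\frac2N\E\sup_w\sum_j\varepsilon_jf_w(X_j)\le\frac2N\E\sup_w\sum_j\varepsilon_j\langle w|\tilde T_{X_j}|w\rangle=\frac2N\E\lambda_{\max}\Big(\sum_j\varepsilon_j\tilde T_{X_j}\Big).
\end{align*}
For independent centered Hermitian $D\times D$ matrices $Z_j\le cI$, the matrix Bernstein inequality \cite[Thm.~6.6.1]{Tr} states that
\begin{align*}
\E\lambda_{\max}\Big(\sum_jZ_j\Big)\le\Big(2\Big\|\sum_j\E Z_j^2\Big\|\log D\Big)^{1/2}+\frac c3\log D .
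\end{align*}
Here $D=d^n$, $c=\nu t$ and $\|\sum_j\E Z_j^2\|\le N\nu^2t$. Therefore $\E\Delta$ is at most $\nu$ times the sum of the last two terms of $\delta_n$.

We now maximize (\ref{c6}) over decoders and take the $L^2$ norm over the codebook. Together with (\ref{c4}) and (\ref{c7}), this gives (\ref{c2}). \done

\section{Proof of Theorem \ref{t3}: Pure States}
Write $W_a=\proj{\psi_a}$, and put $c=\max_{a\ne b}|\langle\psi_a|\psi_b\rangle|\in(0,1)$. Define $s$ by $|\cX|c^s=\ell/2$. For small $\ell$, we have $1\le s=O(\log(1/\ell))$.

As in \cite{DGL}, we sum absolute overlaps. For a list $S$, the norm of $\sum_{j\in S}W_{\varphi(j)}$ equals that of the Gram matrix, which is at most the largest absolute row sum. With the Hamming distance $d_H$, H\"older's inequality gives
\begin{align*}
\Big\|\sum_{j\in S}W_{\varphi(j)}\Big\|\le\max_{i\in S}\sum_{j\in S}c^{d_H(\varphi(i),\varphi(j))}\le L_n^{1-1/s}\big(m_n(1+|\cX|c^s)^n\big)^{1/s}\le L_ne^{-n\ell/(2s)+o(n)}.
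\end{align*}
Use the projection $\Pi$ of Section \ref{s3a} with $h=0$ and a fixed $\eta>0$. It accepts every $W_{x^n}$ with probability $1-o(1)$, uniformly in $x^n$. With $u_y=\Pi v_y$ as there,
\begin{align*}
\Pc\le\frac2{N_n}\sum_y\Big\langle u_y\Big|\sum_{j\in S_y}W_{\varphi(j)}\Big|u_y\Big\rangle+o(1)\le\frac{L_n}{N_n}e^{n(C(W)+\eta-\ell/(2s))+o(n)}+o(1).
\end{align*}
Hence $C^\dagger\le C(W)-\ell/(2s)$, which is the upper bound.

For the lower bound, take distinct $a,b\in\cX_0$ with $c_0=|\langle\psi_a|\psi_b\rangle|>0$, and an optimal $p$ that uses both. Let $X\sim p$. Put $U=X$, except on an event of probability $\epsilon<p(b)$ on which $X=b$ and $U=a$. Given $U=u$, measure in an orthonormal basis containing $\psi_u$. Then $I(X;B|U)=H(B|U)\le H(Y|U)$ and $H(Y|XU)\le\epsilon\log d$. Consequently,
\begin{align*}
I(U;B)+I(X;Y|U)\ge C(W)-\epsilon\log d .
\end{align*}
The event $\{X=b,\ U=a,\ Y=\psi_a\}$ alone shows that $H(X|UY)\ge\epsilon c_0^2\log(p(a)/\epsilon)$. For $\epsilon=2\ell/(c_0^2\log(1/\ell))$ and small $\ell$, this is at least $\ell$. Lemma \ref{l1} completes the proof. \done

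\section{Concluding remark}
The converse of \cite{Hay} uses a list decoder only through the operators $\sum_{S\ni j}M_S$, whose sum over $j$ is at most $LI$. Our converses also use the fact that the whole list comes from one measurement. Near capacity, the outcome of that measurement, with a small amount of further classical data, is enough to prepare the outputs again approximately. This is what restricts the remaining uncertainty to commuting states.

Two questions are not settled here. We do not know whether ($*$) can be removed from Theorem \ref{t1}(ii); it enters only in the construction of $U$ in Lemma \ref{l3}. For $\ell>\Lambda(W)$, we have not determined the exact value of $C(W,\{L_n\},\{m_n\})$, nor whether it equals $C^\dagger(W,\{L_n\},\{m_n\})$.

\end{document}
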